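\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Var}{\operatorname{Var}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}
\title{Ergodicity of Markov chain Monte Carlo with a common proposal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which dominated families of target distributions can be sampled at a geometric rate by Metropolis-Hastings kernels sharing one proposal, when auxiliary variables are allowed. This is possible if and only if, for some probability measure $G$, each target has a density in $L^{1+\delta}(G)$ for some $\delta>0$. If the critical exponent $\delta$ of the whole family is small, the optimal worst-case spectral gap lies between $0.12\,\delta^2$ and $0.14\,\delta^2$. Reversible proposals with bounded density, tight increments and sub-exponential volume growth reach only targets that have a bounded density with respect to a fixed $G$. These include the Gaussian random walk and the mixed preconditioned Crank-Nicolson proposal, under any fixed change of variables. A random walk on hyperbolic space passes this barrier without auxiliary variables. On a class of Gaussian-smoothed heavy-tailed targets on $\mathbb{R}^d$, $d\ge2$, with arbitrary angular measure and tail index at least $\nu$, where $\nu\le\sqrt d$, its worst-case gap is of order $\nu^2/d^2$. No proposal improves this order.
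\end{abstract}

\section{Introduction}

In Bayesian computation, one sampler is usually applied to many target distributions. A general-purpose Metropolis-Hastings (MH) algorithm without gradients fixes its proposal kernel once, and the target enters only through the acceptance probability. A basic measure of the quality of such a proposal is the class of targets for which the chain is geometrically ergodic.

This class has been studied one proposal at a time. The random-walk Metropolis (RWM) kernel needs an exponential moment, and the independence sampler needs a bounded importance weight \cite{MT,JT}. Polynomial tails were reached by a change of variables in \cite{JG}, and by the mixed preconditioned Crank-Nicolson (MpCN) kernel in Kamatani \cite{K17}. The heavy-tailed result of \cite{K17} assumes that the tail is asymptotically the same in all directions. Further transformations were introduced in \cite{YLR,GLRY,BM}, and recent convergence results include \cite{MFY,KR}. Limits on the speed of a given kernel can be found in \cite{CPS,LST,BJ}. These works leave open how far the class can be enlarged by better proposals. A useful notion of optimality beyond the RWM kernels is asked for in Section 3.4 of \cite{K18}.

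In this paper, we fix a family $\mathcal{P}$ of targets and optimize over all proposals. We allow an \textbf{augmentation} of the state space by auxiliary variables, as in tempering and pseudo-marginal methods. The law of these variables may depend on the target, but the proposal may not. Let $\gamma^*(\mathcal{P})$ be the supremum, over all augmentations and proposals, of the worst spectral gap in the family. It turns out to be governed by the exponent
\begin{align*}
\delta^*(\mathcal{P})=\sup\Big\{\delta\ge0;\ &\text{there is a probability measure }G\text{ such that}\\
&\dif\Pi/\dif G\in L^{1+\delta}(G)\text{ for all }\Pi\in\mathcal{P}\Big\}.
\end{align*}
We also single out the \textbf{flat} proposals. These are reversible proposals with bounded density, tight increments and sub-exponential volume growth. The Gaussian RWM, MpCN, stereographic and independence proposals are flat, and remain so after any change of variables.

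Our main result is the following. The definitions are given in Section \ref{sec:kernels}, and the proof occupies Sections \ref{sec:necessary}--\ref{sec:direct}.

\begin{theorem}\label{thm:main}
Let $\mathcal{P}$ be a family of probability measures on a countably generated space, dominated by a $\sigma$-finite measure.
\begin{description}
\item[Arbitrary proposals] There are an augmentation and a proposal whose MH kernel is geometrically ergodic for every $\Pi\in\mathcal{P}$ if and only if there is a probability measure $G$ such that each $\Pi\in\mathcal{P}$ satisfies $\dif\Pi/\dif G\in L^{1+\delta}(G)$ for some $\delta=\delta(\Pi)>0$. The proposal can be taken to be reversible.
\item[Optimal rate] With $\delta=\delta^*(\mathcal{P})$, and $\delta/(1+\delta)=1$ if $\delta=\infty$,
\begin{align}\label{eq:main}
\frac1{10}\left(1-3^{-\delta/(1+\delta)}\right)^2\le\gamma^*(\mathcal{P})\le\frac{\delta^2}{e^2}.
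\end{align}
\item[Flat proposals] There are an augmentation and a flat proposal whose MH kernel is geometrically ergodic for every $\Pi\in\mathcal{P}$ if and only if there is a probability measure $G$ such that $\dif\Pi/\dif G\in L^\infty(G)$ for each $\Pi\in\mathcal{P}$.
\end{description}
\end{theorem}

As $\delta\to0$, the two sides of (\ref{eq:main}) are about $0.121\,\delta^2$ and $0.135\,\delta^2$. The necessary conditions apply in particular when there are no auxiliary variables. Thus all the targets for which a given flat proposal is geometrically ergodic are covered by a single rejection-sampling envelope. Such an envelope can fail to exist even for the posteriors of a normal mixture (Example \ref{ex:mixture}).

The sufficiency part for arbitrary proposals and the lower bound in (\ref{eq:main}) are existence results. They count iterations and not the cost of evaluating the augmented density, and auxiliary variables cannot be dispensed with in general (Example \ref{ex:pole}). For heavy tails, however, the optimal order is attained on a wide class by a simple kernel on $\mathbb{R}^d$ that evaluates the target once per step. It is a random walk in hyperbolic geometry.

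Let $\mathcal{H}_\nu$ be the class of all mixtures of laws of the form
\begin{align}\label{eq:ridge}
\mathcal{L}(S\theta+Z),\qquad \theta\in S^{d-1},\quad Z\sim N_d(0,I_d/d),
\end{align}
where $S>0$ is independent of $Z$ and has a density $h$ such that $(1+s)^{1+\nu}h(s)$ is non-increasing and $(1+s)^{1+d}h(s)$ is non-decreasing. We call (\ref{eq:ridge}) a \textbf{ridge}. The mixing distribution of $(\theta,h)$ is arbitrary. By taking $h(s)=\nu(1+s)^{-1-\nu}$, we see that $\mathcal{H}_\nu$ contains a regularly varying law of index $\nu$ with any prescribed angular measure, possibly singular.

\begin{theorem}\label{thm:hyp}
There is an absolute constant $c>0$ with the following property. For $d\ge2$ and $0<\nu\le\sqrt d$, the hyperbolic proposal $Q$ of Definition \ref{def:hyp} with $\sigma=1/(100d)$ satisfies
\begin{align*}
c\,\frac{\nu^2}{d^2}\le\inf_{\Pi\in\mathcal{H}_\nu}\Gap(Q,\Pi)\le\gamma^*(\mathcal{H}_\nu)\le16\,\frac{\nu^2}{d^2}.
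\end{align*}
If also $\nu<d-1$, no flat proposal is geometrically ergodic for all of $\mathcal{H}_\nu$, with or without augmentation.
\end{theorem}

The closest earlier result is due to Caracciolo, Pelissetto and Sokal \cite{CPS}. For a proposal that is reversible with respect to $G$, they bound the autocorrelation time from below by a multiple of $\Var_\Pi(\log\dif\Pi/\dif G)$. Lemma \ref{lem:energy} is their estimate without reversibility of the proposal, and we combine it with the exponential integrability argument of \cite{AS}. The flat case combines the obstructions of \cite{JT} and \cite{RT96}, which are the two necessary conditions used in \cite{K17}. The exponent $\delta^*$ is related to the information radius of \cite{Sibson}. Finding a sample of $\Pi$ in a pool of draws from $G$ is an idea from channel simulation \cite{HJMR}, and here we turn the search in the pool into a reversible chain. Metropolis chains for targets on Hadamard manifolds were studied in \cite{Said}, and local moves were combined with radial scalings in \cite{Ost}.

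Section \ref{sec:kernels} introduces augmentations, flat proposals and the hyperbolic proposal. Section \ref{sec:ergodicity} contains the necessary conditions, followed by the two constructions.

We use the following notation. $N_d(m,\Sigma)$ is the normal distribution, $\phi_d$ is the density of $N_d(0,I_d)$, $S^{d-1}$ is the unit sphere, and $\mathcal{L}(X)$ is the law of $X$. We write $\Pi(f)=\int f\,\dif\Pi$ and $\|\Pi-\Pi'\|_{\mathrm{TV}}=\sup_A|\Pi(A)-\Pi'(A)|$. A condition on $\dif\Pi/\dif G$ includes $\Pi\ll G$. All $\sigma$-algebras are countably generated. The positive constants $c$ and $C$ may change from line to line.

\section{Kernels with a common proposal}\label{sec:kernels}

\subsection{Metropolis-Hastings kernels and augmentations}

Let $\Pi$ be a probability measure and $Q$ a transition kernel on a space $E$. Let $J$ be the symmetric measure
\begin{align*}
J(\dif x,\dif y)=\min\{\Pi(\dif x)Q(x,\dif y),\ \Pi(\dif y)Q(y,\dif x)\}.
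\end{align*}
The \textbf{MH kernel} $P$ with proposal $Q$ is the $\Pi$-reversible kernel whose accepted moves have joint distribution $J$ in stationarity \cite{Tierney}. If $Q$ is reversible with respect to a $\sigma$-finite measure $\mu$ and $q=\dif\Pi/\dif\mu$, the acceptance probability is $\alpha(x,y)=\min\{1,q(y)/q(x)\}$.

The \textbf{spectral gap} $\Gap(Q,\Pi)$ is the largest $\gamma\in[0,1]$ such that
\begin{align*}
\gamma\Var_\Pi(f)\le\mathcal{D}(f):=\frac12\int(f(x)-f(y))^2J(\dif x,\dif y)
\end{align*}
for all bounded measurable $f$. In particular,
\begin{align}\label{eq:flow}
\Gap(Q,\Pi)\,\Pi(A)\Pi(A^c)\le J(A\times A^c).
\end{align}
A kernel $P$ is \textbf{geometrically ergodic} if $\|P^n(x,\cdot)-\Pi\|_{\mathrm{TV}}\le M(x)\rho^n$ for $\Pi$-a.e.\ $x$, with $\rho<1$ and $M$ finite and measurable. For an irreducible reversible kernel, this holds if and only if $P$ has norm less than one on the centred functions of $L^2(\Pi)$ \cite{RR,RT01}. Hence geometric ergodicity implies a positive gap. Conversely, an irreducible MH kernel with a positive gap becomes geometrically ergodic when $Q$ is replaced by $(Q+I)/2$.

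\begin{definition}
An \textbf{augmentation} of $\mathcal{P}$ consists of a $\sigma$-finite measure space $(F,\mu)$, a measurable map $T:F\to E$, a measurable set $B\subset F$, and, for each $\Pi\in\mathcal{P}$, a probability measure $\tilde\Pi\ll\mu$ such that $\tilde\Pi(B)>0$ and $T$ has law $\Pi$ under $\tilde\Pi(\cdot\,|\,B)$. We set
\begin{align*}
\gamma^*(\mathcal{P})=\sup\,\inf_{\Pi\in\mathcal{P}}\Gap(Q,\tilde\Pi),
\end{align*}
where the supremum is over all augmentations and all transition kernels $Q$ on $F$.
\end{definition}

The choice $F=B=E$, with $T$ the identity, means that there are no auxiliary variables. In simulated tempering $B$ is the lowest temperature, and in the pseudo-marginal method \cite{AR} $T$ is a projection. The requirement $\tilde\Pi\ll\mu$ prevents an auxiliary variable from simply holding the exact parameter of a continuous family.

\subsection{Random walk property}

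The MpCN kernel is analysed in \cite{K17} through a function of the state that performs a random walk under the proposal. The next definition keeps only the tightness of the increments, and adds two conditions on the reference measure.

\begin{definition}\label{def:flat}
A proposal $Q(x,\dif y)=k(x,y)\mu(\dif y)$ is \textbf{flat} if $k$ is bounded and symmetric, and there is a measurable function $\Psi$ with values in $[0,\infty)$ such that
\begin{align}
&\lim_{r\to\infty}\sup_xQ(x,\{y;|\Psi(y)-\Psi(x)|>r\})=0,\label{eq:tight}\\
&\int e^{-\epsilon\Psi}\dif\mu<\infty\quad\text{for all }\epsilon>0.\label{eq:growth}
\end{align}
It is used for targets that are absolutely continuous with respect to $\mu$.
\end{definition}

An RWM proposal with a bounded increment density is flat, with $\Psi(x)=\|x\|$. The MpCN proposal with parameter $\rho\in[0,1)$ has $\mu(\dif x)=\|x\|^{-d}\dif x$ on $\mathbb{R}^d\setminus\{0\}$ and the bounded density
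\begin{align*}
k(x,y)\propto\left(\frac{\|x\|\|y\|}{\|x\|^2+\|y\|^2-2\rho^{1/2}\langle x,y\rangle}\right)^d.
\end{align*}
It is flat with $\Psi(x)=|\log\|x\||$, since the law of the increment of $\log\|x\|$ does not depend on $x$. Independence and stereographic proposals have finite $\mu$ and bounded $k$, so we may take $\Psi=0$. Flatness is preserved by measurable isomorphisms.

We now give a random walk with exponential volume growth. Let $d\ge2$ and write $x^0=(1+\|x\|^2)^{1/2}$. The map $x\mapsto(x^0,x)$ identifies $\mathbb{R}^d$ with the hyperboloid model of hyperbolic space. Its distance, volume and gradient norm are given by
\begin{align*}
\cosh D(x,y)=x^0y^0-\langle x,y\rangle,\quad\mu(\dif x)=\frac{\dif x}{x^0},\quad|\nabla f|_H^2=\|\nabla f\|^2+\langle x,\nabla f\rangle^2.
\end{align*}

\begin{definition}[Hyperbolic kernel]\label{def:hyp}
The hyperbolic proposal with step size $\sigma>0$ is
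\begin{align}\label{eq:boost}
w\sim N_d(0,\sigma^2I_d),\qquad\lambda=w^0+\frac{\langle x,w\rangle}{1+x^0},\qquad x^*\leftarrow\lambda x+w.
\end{align}
For a target $\pi(x)\dif x$, the acceptance probability is $\min\{1,q(x^*)/q(x)\}$ with $q(x)=x^0\pi(x)$.
\end{definition}

Far from the origin, this proposal changes the norm by a factor, as MpCN does. In the orthogonal directions it takes steps of constant size, as RWM does.

\begin{proposition}\label{prop:hyp}
The hyperbolic proposal is $\mu$-reversible, and the law of $D(x,x^*)$ does not depend on $x$. If $d\sigma^2\le1$, then
\begin{align*}
\|Q(x,\cdot)-Q(y,\cdot)\|_{\mathrm{TV}}\le D(x,y)/\sigma.
\end{align*}
\end{proposition}

\begin{proof}
The map $w\mapsto x^*$ is the Lorentz boost that takes $0$ to $x$, so it preserves $D$ and $\mu$. Hence $D(x,x^*)=D(0,w)$, and $Q(x,\cdot)$ has the symmetric $\mu$-density
\begin{align*}
k(x,y)=(2\pi\sigma^2)^{-d/2}\cosh D(x,y)\exp\left(-\frac{\sinh^2D(x,y)}{2\sigma^2}\right).
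\end{align*}
The derivative of $\log k(\cdot,w)$ at the origin in the first coordinate is $w_1(w^0/\sigma^2-1/w^0)$. Its absolute value has mean at most $\sigma^{-1}(1+d\sigma^2)^{1/2}\le2/\sigma$. By invariance under isometries, the same bound holds at every point and in every unit direction. We integrate it along the geodesic from $x$ to $y$, and use the fact that total variation is half the $L^1$ distance.
\end{proof}

Thus $k$ is bounded and (\ref{eq:tight}) holds for $\Psi=D(0,\cdot)$. Only (\ref{eq:growth}) fails, since a large ball of radius $r$ has volume of order $e^{(d-1)r}$.

\section{Ergodicity}\label{sec:ergodicity}

We give necessary conditions for arbitrary proposals in Section \ref{sec:necessary} and for flat proposals in Section \ref{sec:flat}. Section \ref{sec:direct} completes the proof of Theorem \ref{thm:main}, and Section \ref{sec:ridge} proves Theorem \ref{thm:hyp}.

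\subsection{Necessary condition for an arbitrary proposal}\label{sec:necessary}

An arbitrary proposal need not make short moves in any given metric. The following lemma shows that the log-density can take the place of a distance.

\begin{lemma}\label{lem:energy}
Let $G$ be a probability measure and $\Pi(\dif x)=u(x)G(\dif x)$ with $0\le u<\infty$. Suppose that $\varphi$ and $L$ are bounded measurable functions with $|\varphi(t)-\varphi(s)|\le L(t)\log(t/s)$ for $0<s<t$. Then for any proposal $Q$,
\begin{align*}
\mathcal{D}(\varphi(u))\le\frac4{e^2}\int L(u(y))^2u(y)\,(GQ)(\dif y).
\end{align*}
\end{lemma}

\begin{proof}
The measure $J$ is symmetric, is concentrated on $\{u(x)u(y)>0\}$, and is at most $u(x)G(\dif x)Q(x,\dif y)$. Therefore, with $\xi=\log(u(y)/u(x))$,
\begin{align*}
\mathcal{D}(\varphi(u))\le\int_{0<u(x)<u(y)}L(u(y))^2\,\xi^2e^{-\xi}\,u(y)\,G(\dif x)Q(x,\dif y).
\end{align*}
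The claim follows from $\xi^2e^{-\xi}\le4/e^2$ for $\xi>0$.
\end{proof}

To use the lemma we need to compare $GQ$ with $G$. Let $G_0$ be a probability measure equivalent to a given $\sigma$-finite measure $\mu$. For $K>1$, define
\begin{align}\label{eq:resolvent}
G_K=(1-K^{-1})\sum_{n\ge0}K^{-n}G_0Q^n,\qquad G_Q=\sum_{j\ge1}2^{-j}G_{1+1/j}.
\end{align}
These probability measures do not depend on the target, and $G_KQ\le KG_K$.

\begin{proposition}\label{prop:necessary}
Let $Q$ be any proposal and let $\Pi\ll\mu$. Then $\dif\Pi/\dif G_Q\in L^{1+\delta}(G_Q)$ whenever $0<\delta<e\sqrt{\Gap(Q,\Pi)}$.
\end{proposition}

\begin{proof}
Let $\gamma=\Gap(Q,\Pi)$, and choose $K=1+1/j$ such that $\beta:=K\delta^2/(e^2\gamma)<1$. Put $u=\dif\Pi/\dif G_K$ and $f=\min\{u,M\}^{\delta/2}$. Lemma \ref{lem:energy} applies with $\varphi(t)=\min\{t,M\}^{\delta/2}$ and $L=\delta\varphi/2$. It gives
\begin{align*}
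\Var_\Pi(f)\le\gamma^{-1}\mathcal{D}(f)\le\beta\,\Pi(f^2).
\end{align*}
Hence for any $l>0$,
\begin{align*}
(1-\beta)^{1/2}\Pi(f^2)^{1/2}\le\Pi(f)\le l^{\delta/2}+\Pi(u>l)^{1/2}\Pi(f^2)^{1/2}.
\end{align*}
Choosing $l$ with $\Pi(u>l)<1-\beta$, we bound $\Pi(f^2)$ uniformly in $M$. Thus $\Pi(u^\delta)<\infty$. Since $\dif\Pi/\dif G_Q\le2^ju$ holds $\Pi$-a.e., the claim follows.
\end{proof}

The qualitative conclusion does not depend on the MH rule. Suppose that the next state is selected, by any rule, from $K$ candidates that are generated without reference to the target. Then $P\le KQ$, where $Q$ is the average law of the candidates; this comparison is also used in \cite{PZ}. The next result covers such kernels, whether or not they are reversible.

\begin{proposition}
Suppose that $P$ is geometrically ergodic with limit $\Pi\ll\mu$, and that $P(x,\cdot)\le KQ(x,\cdot)$ for all $x$. Then $\dif\Pi/\dif G_Q\in L^{1+\delta}(G_Q)$ for some $\delta>0$.
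\end{proposition}

\begin{proof}
Start the chain from $\Pi$ conditioned on a set where $M(x)$ and $\dif\Pi/\dif G_0$ are bounded. Since $G_0Q^n\le2^{n+2}G_Q$, we obtain $\Pi(A)\le C(2K)^nG_Q(A)+C\rho^n$ for all $A$ and $n$. For $u=\dif\Pi/\dif G_Q$, Markov's inequality gives $G_Q(u>(4K)^n)\le(4K)^{-n}$. Hence $\Pi(u>(4K)^n)\le C(2^{-n}+\rho^n)$, and $\Pi(u^\delta)<\infty$ for small $\delta$.
\end{proof}

Without auxiliary variables, Lemma \ref{lem:energy} also gives a bound that can be informative when $\delta^*=\infty$.

\begin{proposition}\label{prop:variance}
Let $\Pi_\theta$ have jointly measurable densities $\pi_\theta$, let $\Lambda$ be a probability distribution for $\theta$, and put $\bar\pi=\int\pi_\theta\Lambda(\dif\theta)$. Every proposal $Q$ on $E$ satisfies
\begin{align*}
\inf_\theta\Gap(Q,\Pi_\theta)\le\frac4{e^2V},\qquad V=\int\Var_{\Pi_\theta}\left(\log\frac{\pi_\theta}{\bar\pi}\right)\Lambda(\dif\theta).
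\end{align*}
For the family of all translates of a density $\pi$ on $\mathbb{R}^d$, the same bound holds with $V=\Var_\Pi(\log\pi)$.
\end{proposition}

\begin{proof}
Let $G$ have density $\bar\pi$. Put $u_\theta=\pi_\theta/\bar\pi$ where $0<\bar\pi<\infty$, and $u_\theta=0$ elsewhere. Then $\Pi_\theta=u_\theta G$ for $\Lambda$-a.e.\ $\theta$, and $\int u_\theta(y)\Lambda(\dif\theta)\le1$ for every $y$. Apply Lemma \ref{lem:energy} with $L=1$ and with $\varphi$ the logarithm truncated to $[-M,M]$. Integrating over $\theta$ and letting $M\to\infty$ proves the first claim.

For translates, take $\theta=\tau\zeta$ with $\zeta\sim N_d(0,I_d)$. By dominated convergence, $\tau^d\bar\pi(\tau\zeta+x)\to\phi_d(\zeta)$ as $\tau\to\infty$, and this limit does not depend on $x$. Write the variance as half the mean squared difference of two independent copies. Fatou's lemma then gives $\liminf_{\tau\to\infty}V\ge\Var_\Pi(\log\pi)$.
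\end{proof}

For the multivariate $t$-distribution with $\nu$ degrees of freedom and $d\ge2$, the variable $(1+\|X\|^2/\nu)^{-1}$ has the $\mathrm{Beta}(\nu/2,d/2)$ law. The variance of its logarithm is at least $4/\nu^2$, so $V\ge(d+\nu)^2/\nu^2$. The MpCN kernel has convergence rate $d$ for the centred $t$-distribution \cite{K18}. In contrast, for fixed $\nu$ no proposal on $\mathbb{R}^d$ has an inverse gap of order $o(d^2)$ uniformly in the centre.

\subsection{Necessary condition for a flat proposal}\label{sec:flat}

\begin{proposition}\label{prop:flat}
Let $Q$ be flat and suppose that $\Gap(Q,\Pi)>0$. Then $\dif\Pi/\dif\mu\le Me^{-\epsilon\Psi}$ holds $\mu$-a.e.\ for some $M,\epsilon>0$. Consequently there is a probability measure $G$, not depending on $\Pi$, such that $\dif\Pi/\dif G$ is bounded for every such $\Pi$.
\end{proposition}

\begin{proof}
Let $\gamma$ be the gap, and choose $r$ such that the supremum in (\ref{eq:tight}) is at most $\gamma/4$. Let $J_r$ be the restriction of $J$ to $\{|\Psi(x)-\Psi(y)|\le r\}$. By (\ref{eq:flow}),
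\begin{align}\label{eq:short}
J_r(A\times A^c)\ge\gamma\Pi(A)/4\qquad\text{if }\Pi(A)\le1/2.
\end{align}
For $A=\{\Psi>t\}$, the left-hand side is at most $\Pi(t<\Psi\le t+r)$. Thus $\Pi(\Psi>t+r)\le(1-\gamma/4)\Pi(\Psi>t)$ for large $t$. It follows that $\Pi(\Psi\ge t)\le Ce^{-\epsilon t}$ for some $\epsilon>0$ and all real $t$.

Next let $A=\{\dif\Pi/\dif\mu>Me^{-\epsilon\Psi}\}$. Since $J(\dif x,\dif y)\le\|k\|_\infty\mu(\dif x)\Pi(\dif y)$,
\begin{align*}
J_r(A\times A^c)\le\|k\|_\infty\int_A\Pi(\Psi\ge\Psi(x)-r)\mu(\dif x)\le C\int_Ae^{-\epsilon\Psi}\dif\mu\le\frac CM\Pi(A),
\end{align*}
where $C$ does not depend on $M$. For large $M$, this and (\ref{eq:short}) force $\Pi(A)=0$, and hence $\mu(A)=0$. Finally, by (\ref{eq:growth}) we can normalize each measure $e^{-\Psi/j}\mu$, $j\ge1$. Let $G$ be their mixture with weights $2^{-j}$.
\end{proof}

For MpCN, the proposition strengthens the necessary moment condition of \cite{K17} to the bound $\pi(x)\le M\|x\|^{-d-\epsilon}$ for a.e.\ $\|x\|\ge1$.

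\begin{example}\label{ex:mixture}
Let $y_1,\ldots,y_n$ be observations from $\frac12N_1(0,1)+\frac12N_1(m,s^2)$. Give $(m,s)$ a proper prior whose density is continuous and positive on $\mathbb{R}\times[0,\infty)$, such as a normal times a half-Cauchy density. On $W(y_1)=\{|m-y_1|<s<1\}$ the posterior density is at least $c/s$, with $c>0$ depending on the data. So the posterior integral of $1/s$ over $W(y_1)$ is infinite. On the other hand, any probability measure $G$ satisfies
\begin{align*}
\int_{\mathbb{R}}\int_{W(y_1)}s^{-1}\dif G\,\dif y_1\le2.
\end{align*}
Hence a flat proposal chosen without looking at the data fails to be geometrically ergodic for almost every data set. This includes Gaussian RWM in every fixed parametrization.
\end{example}

\subsection{Ergodicity for densities in $L^{1+\delta}$}\label{sec:direct}

The independence sampler with proposal $G$ is slow to leave a point where $\dif\Pi/\dif G$ is large. Our construction surrounds such a point with more and more draws from $G$, until the whole pool looks like a fresh sample and can be discarded. In the reverse direction, the chain locates the point by repeatedly keeping one ninth of the pool.

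\begin{definition}[Pool proposal]
Let $G$ be a probability measure on $E$, and let $G^{(n)}$ be its product on $E^{9^n}$. Let $F_G$ be the disjoint union of the layers $F_{N,n}=E^{9^n}$ for integers $0\le n\le N$. We call $F_{0,0}$ the base. The proposal moves as follows.
\begin{itemize}
\item From the base, with probability $1/2$, draw a point of the base from $G$. With probability $p_N=1/(2N(N+1))$, $N\ge1$, draw a point of $F_{N,N}$ from $G^{(N)}$.
\item From $F_{N,n}$ with $N\ge1$, go up with probability $1/10$. If $n<N$, add eight independent blocks from $G^{(n)}$ and put the current block at a uniform position among the nine, to obtain a point of $F_{N,n+1}$. If $n=N$, draw a point of the base from $G$.
\item From $F_{N,n}$ with $N\ge1$, go down with probability $9/10$. If $n\ge1$, keep one of the nine blocks, chosen uniformly, to obtain a point of $F_{N,n-1}$. If $n=0$, stay.
\end{itemize}
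Let $B$ be the union of the layers with $n=0$, and let $T$ be the first coordinate.
\end{definition}

This proposal is reversible with respect to the measure $\mu$ that equals $G$ on the base and $10p_N9^{N-n}G^{(n)}$ on $F_{N,n}$ for $N\ge1$.

\begin{proposition}\label{prop:pool}
Let $p=1+\delta>1$ and $1<r<9^{\delta/p}$. The following holds for all sufficiently small $\eta>0$, depending only on $p$ and $r$. Suppose that $u\ge0$ satisfies
\begin{align}\label{eq:small}
0<\int u\,\dif G\le1,\qquad\int(u-1)_+^p\,\dif G\le\eta^{p+1}.
\end{align}
Then there is a probability measure $\tilde\Pi\ll\mu$ on $F_G$ such that the law of $T$ given $B$ is proportional to $uG$, and the MH kernel with the pool proposal $Q$ is irreducible and has a positive gap. If $\int u\,\dif G=1$, then $\tilde\Pi(B)\ge1-C\eta$ and
\begin{align*}
\Gap(Q,\tilde\Pi)\ge\frac{(1-r^{-1/2})^2}{10+C\sqrt\eta},
\end{align*}
where $C$ depends only on $p$ and $r$.
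\end{proposition}

\begin{proof}
\emph{Step 1: the augmented target.} Put $u_0=\min\{u,1+\eta\}$, $m=\int u_0\dif G$ and $\Pi_0=u_0G/m$. For $t\ge\eta$, let $H_t=\{u>1+t\}$ and $a_t=G(H_t)$. Then
\begin{align}\label{eq:slices}
u=u_0+\int_\eta^\infty1_{H_t}\dif t.
\end{align}
For $N\ge1$, let $I_N=\{t\ge\eta;9^{N-1}\le(t/\eta)^p<9^N\}$, and write $N(t)=N$ for $t\in I_N$. The length of $I_N$ is at most $\eta9^{N/p}$. By (\ref{eq:small}) and Markov's inequality, $a_t\le\eta(\eta/t)^p$, so
\begin{align}\label{eq:clean}
(1-a_t)^{9^{N(t)}}\ge1-9\eta.
\end{align}
For $y\in E^{9^n}$, define
\begin{align*}
v^t_n(y)=r^n9^{-n}(1-a_t)^{1-9^n}\,1\{\text{exactly one coordinate of }y\text{ lies in }H_t\}.
\end{align*}
Its $G^{(n)}$-integral is $r^na_t$. Let $\tilde\Pi$ equal $u_0G$ on the base and $v_{N,n}G^{(n)}$ on $F_{N,n}$ for $N\ge1$, where $v_{N,n}=\int_{I_N}v_n^t\,\dif t$. We leave $\tilde\Pi$ and $J$ unnormalized, since a common factor does not affect the gap. By (\ref{eq:slices}), the image under $T$ of the restriction of $\tilde\Pi$ to $B$ is $uG$.

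Let $\kappa=r9^{-\delta/p}<1$. For small $\eta$, (\ref{eq:clean}) gives
\begin{align}\label{eq:top}
v_{N,N}\le2\eta9^{N/p}r^N9^{-N}=2\eta\kappa^N\le p_N\qquad(N\ge1).
\end{align}
The mass of $F_{N,n}$ is $r^{n-N}$ times that of $F_{N,N}$. Hence the total mass outside the base is at most $C\eta$.

\emph{Step 2: a random path to the base.} For $t$ with $a_t>0$ and $N=N(t)$, define $Y^t_n\in F_{N,n}$ as follows. Let $Y_0^t\sim G(\cdot\,|\,H_t)$. For $n<N$, obtain $Y^t_{n+1}$ from $Y_n^t$ by an upward move in which all the new coordinates are drawn from $G(\cdot\,|\,H_t^c)$. Finally, let $Y^t_{N+1}\sim\Pi_0$ be an independent point of the base. For $n\le N$ we have $v_n^tG^{(n)}=r^na_t\mathcal{L}(Y_n^t)$.

We compare $J$ with the steps of this path. Let $R_n$ be the law of $(y,y')$, where $y'\sim G^{(n+1)}$ and $y$ is a uniformly chosen block of $y'$. On $F_{N,n}\times F_{N,n+1}$,
\begin{align*}
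J=\tfrac1{10}\min\{v_{N,n}(y),9v_{N,n+1}(y')\}R_n\ge\tfrac1{10}\int_{I_N}\min\{v^t_n(y),9v^t_{n+1}(y')\}R_n\,\dif t.
\end{align*}
If both $y$ and $y'$ have exactly one coordinate in $H_t$, the last minimum is $v_n^t(y)$. The restriction of $v_n^t(y)R_n$ to this event is
\begin{align*}
r^na_t(1-a_t)^{8\cdot9^n}\mathcal{L}(Y^t_n,Y^t_{n+1})\ge(1-9\eta)\,r^na_t\,\mathcal{L}(Y^t_n,Y^t_{n+1}).
\end{align*}
On $F_{N,N}\times F_{0,0}$, we use (\ref{eq:top}) and $u_0\le1+\eta$ to get
\begin{align*}
J&=\min\{v_{N,N}(y)/10,\ p_Nu_0(x)\}G^{(N)}(\dif y)G(\dif x)\\
&\ge\frac{m}{10(1+\eta)}\int_{I_N}r^Na_t\,\mathcal{L}(Y^t_N,Y^t_{N+1})\,\dif t.
\end{align*}
On $F_{0,0}\times F_{0,0}$, the density of $J$ with respect to $G\otimes G$ is
\begin{align*}
\tfrac12\min\{u_0(x),u_0(y)\}\ge\frac{u_0(x)u_0(y)}{2(1+\eta)}.
\end{align*}
The chain reaches the base with positive probability from each point of positive density, and from there it reaches each set of positive $\Pi_0$-measure. Thus it is irreducible on the set where the density is positive.

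\emph{Step 3: the gap.} Let $f$ be bounded, and subtract a constant so that $\Pi_0(f)=0$. Put $b^2=\int_{F_{0,0}}f^2\dif\tilde\Pi$ and
\begin{align*}
s^2&=\int_\eta^\infty a_t\sum_{n=0}^{N(t)}r^n\,\mathbb{E}[f(Y^t_n)^2]\,\dif t,\\
\Delta^2&=\int_\eta^\infty a_t\sum_{n=0}^{N(t)}r^n\,\mathbb{E}[(f(Y^t_n)-f(Y^t_{n+1}))^2]\,\dif t.
\end{align*}
Then $\int f^2\dif\tilde\Pi=b^2+s^2$, and Step 2 shows that
\begin{align}\label{eq:poolenergy}
\mathcal{D}(f)\ge\frac{m}{2(1+\eta)}\,b^2+\frac1{10}\min\left\{1-9\eta,\frac m{1+\eta}\right\}\Delta^2.
\end{align}
Replace $Y_n^t$ by $Y^t_{n+1}$ in the definition of $s^2$. The terms with $n<N(t)$ then contribute at most $s^2/r$. The terms with $n=N(t)$ contribute at most $C\eta b^2/m$ by (\ref{eq:top}). Minkowski's inequality therefore gives
\begin{align}\label{eq:hardy}
(1-r^{-1/2})s\le\Delta+C(\eta/m)^{1/2}b.
\end{align}
By (\ref{eq:poolenergy}) and (\ref{eq:hardy}), the gap is positive. If $\int u\,\dif G=1$, then $m\ge1-\eta$ by (\ref{eq:small}), and
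\begin{align*}
(1-r^{-1/2})^2(s^2+b^2)\le(1+C\sqrt\eta)(\Delta^2+b^2)\le(10+C\sqrt\eta)\,\mathcal{D}(f).
\end{align*}
In this case $B$ has mass $1$ and its complement has mass at most $C\eta$, which gives the bound on $\tilde\Pi(B)$ after normalization.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first prove the necessary conditions. Fix an augmentation and a proposal. Let $\tilde G$ be the measure on $F$ given by (\ref{eq:resolvent}), or by Proposition \ref{prop:flat} in the flat case, and let $G$ be its image under $T$. Then $\Pi\ll G$ and
\begin{align}\label{eq:project}
\frac{\dif\Pi}{\dif G}(T)\le\frac1{\tilde\Pi(B)}\,\mathbb{E}_{\tilde G}\left[\frac{\dif\tilde\Pi}{\dif\tilde G}\,\Big|\,T\right]
\end{align}
whenever $\tilde\Pi\ll\tilde G$. Conditional expectation is a contraction of $L^p$ for $1\le p\le\infty$. Hence Propositions \ref{prop:necessary} and \ref{prop:flat} give both ``only if'' parts and the upper bound in (\ref{eq:main}).

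If $\dif\Pi/\dif G$ is bounded, the independence proposal $G$ is flat and gives a uniformly ergodic kernel \cite{MT}. Next let $u=\dif\Pi/\dif G\in L^p(G)$ with $p>1$. For large $l$, the function $u/l$ satisfies (\ref{eq:small}). By Proposition \ref{prop:pool}, the lazy version of the pool proposal on $F_G$ is geometrically ergodic for a suitable $\tilde\Pi$. This proposal is reversible and depends only on $G$. Both ``if'' parts follow.

It remains to prove the lower bound in (\ref{eq:main}), which must not depend on the norms of the densities. For this we add a discrete auxiliary variable. Let $0<\delta<\delta^*(\mathcal{P})$ and $p=1+\delta$, and choose $G$ such that all the densities $u$ belong to $L^p(G)$. Take a countable set of probability densities $g'$ that is $L^p(G)$-dense among the probability densities in $L^p(G)$. Consider the countably many densities $g=(1-\epsilon)g'+\epsilon$ with rational $\epsilon\in(0,1)$. Since $(u-g)_+\le|u-g'|+\epsilon g'$,
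\begin{align*}
\left\|(u/g-1)_+\right\|_{L^p(gG)}\le\epsilon^{-1}\|u-g'\|_{L^p(G)}+\frac\epsilon{1-\epsilon}.
\end{align*}
Thus for each $\Pi$ and each $\eta>0$, there is a $g$ such that (\ref{eq:small}) holds with $(u/g,gG)$ in place of $(u,G)$. Let $F$ be the disjoint union of the spaces $F_{gG}$, each with its own reference measure and pool proposal. Place $\tilde\Pi$ on the component just found. Proposition \ref{prop:pool} gives
\begin{align*}
\gamma^*(\mathcal{P})\ge\frac{(1-r^{-1/2})^2}{10+C\sqrt\eta}.
\end{align*}
We let $\eta\to0$, then $r\to9^{\delta/p}$, and then $\delta\to\delta^*(\mathcal{P})$.
\end{proof}

\begin{example}\label{ex:pole}
Auxiliary variables are needed in general. On the circle $\mathbb{R}/\mathbb{Z}$, let $\pi_\theta(x)\propto\mathrm{dist}(x,\theta)^{-1/2}$, so that $\delta^*\ge1$. Let $Q$ be any proposal on the circle, and let $\Gamma$ be the law of its jump length from a uniform starting point. The arc $A$ of radius $\epsilon$ around $\theta$ has mass $c\sqrt\epsilon$. On average over $\theta$, jumps of length at most $\sqrt\epsilon$ contribute at most $c\sqrt\epsilon\,\Gamma((0,\sqrt\epsilon])$ to $J(A\times A^c)$. Longer jumps end where the density is $O(\epsilon^{-1/4})$. Bounding $J$ by the reversed proposal, we see that they contribute $O(\epsilon^{3/4})$ on average. By (\ref{eq:flow}) and Fatou's lemma, $\Gap(Q,\Pi_\theta)=0$ for a.e.\ $\theta$.
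\end{example}

\subsection{Ergodicity for heavy tails with arbitrary angular measure}\label{sec:ridge}

We first apply the necessary conditions to targets with a heavy tail in an unknown direction. For $\theta\in S^{d-1}$, consider the tube
\begin{align*}
A(\theta,l)=\{s\theta+z;\ s\ge l,\ \|z\|\le1\}.
\end{align*}

\begin{corollary}\label{cor:tube}
Let $0<\nu<d-1$. Suppose that the absolutely continuous laws $\Pi_\theta$, $\theta\in S^{d-1}$, satisfy $\liminf_{l\to\infty}l^\nu\Pi_\theta(A(\theta,l))>0$. Then for any augmentation and any proposal $Q$,
\begin{align*}
\Gap(Q,\tilde\Pi_\theta)\le\frac{\nu^2}{e^2(d-1-\nu)^2}\qquad\text{for a.e. }\theta.
\end{align*}
If $Q$ is flat, the gap is zero for a.e.\ $\theta$.
\end{corollary}

\begin{proof}
Let $G$ be any probability measure on $\mathbb{R}^d$. For each $x$ and $l\ge2$, the set of $\theta$ with $x\in A(\theta,l)$ has surface measure at most $C_dl^{1-d}$. By Fubini's theorem and Fatou's lemma,
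\begin{align*}
\liminf_{l\to\infty}l^{d-1}G(A(\theta,l))<\infty\qquad\text{for a.e. }\theta.
\end{align*}
Fix such a $\theta$. If $\dif\Pi_\theta/\dif G\in L^{1+\delta}(G)$, H\"older's inequality gives $\Pi_\theta(A)\le CG(A)^{\delta/(1+\delta)}$ for all $A$. Hence $(d-1)\delta/(1+\delta)\le\nu$, that is, $\delta\le\nu/(d-1-\nu)$. In particular, the density is not bounded. The claims follow from Propositions \ref{prop:necessary} and \ref{prop:flat} and from (\ref{eq:project}).
\end{proof}

The corollary applies to the ridges with $h(s)=\nu(1+s)^{-1-\nu}$. It also applies to the rotations of a product of $d$ univariate $t$-distributions with $\nu$ degrees of freedom.

We turn to the hyperbolic kernel. In the rest of this section $d\ge2$, $0<\nu\le\sqrt d$ and $\sigma=1/(100d)$, and all constants are absolute. We need two lemmas. The first is an isoperimetric inequality in the hyperbolic metric, and the second bounds the acceptance probability.

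\begin{lemma}\label{lem:iso}
For $\Pi\in\mathcal{H}_\nu$ and any bounded $D$-Lipschitz function $f$,
\begin{align*}
\inf_{t\in\mathbb{R}}\Pi(|f-t|)\le\frac C\nu\,\Pi(|\nabla f|_H).
\end{align*}
\end{lemma}

\begin{proof}
Let $Z'$ have the law of $Z$ conditioned on $\|Z\|\le2$, an event of probability at least $3/4$. Put $\bar f(y)=\mathbb{E}[f(y+Z')]$. We prove the inequality with $t=\bar f(0)$. This number does not depend on $(\theta,h)$, so it suffices to consider a single ridge.

For an independent copy $\tilde Z$ of $Z$, the Maurey-Pisier inequality \cite{Pisier} states that
\begin{align*}
\mathbb{E}|f(y+Z)-f(y+\tilde Z)|\le\sqrt{\pi/(2d)}\;\mathbb{E}\|\nabla f(y+Z)\|.
\end{align*}
Since $\mathcal{L}(Z')\le\frac43\mathcal{L}(Z)$, it follows that
\begin{align}\label{eq:noise}
\mathbb{E}|f(S\theta+Z)-\bar f(S\theta)|\le Cd^{-1/2}\,\Pi(|\nabla f|_H).
\end{align}
At the point $x=s\theta+Z'$, we have
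\begin{align*}
(1+s)|\langle\theta,\nabla f\rangle|\le3\|\nabla f\|+|\langle x,\nabla f\rangle|\le4|\nabla f|_H.
\end{align*}
Hence $g(s)=\bar f(s\theta)$ satisfies $(1+s)|g'(s)|\le C\,\mathbb{E}[|\nabla f|_H(s\theta+Z)]$. Because $(1+s)^{1+\nu}h(s)$ is non-increasing, $\mathbb{P}(S>s)\le(1+s)h(s)/\nu$. Therefore
\begin{align*}
\mathbb{E}|\bar f(S\theta)-\bar f(0)|\le\int_0^\infty|g'(s)|\,\mathbb{P}(S>s)\,\dif s\le\frac C\nu\,\Pi(|\nabla f|_H).
\end{align*}
We add this to (\ref{eq:noise}) and use $\nu\le\sqrt d$.
\end{proof}

\begin{lemma}\label{lem:accept}
There is an absolute constant $a>0$ such that $\int\alpha(x,y)Q(x,\dif y)\ge a$ for all $x\in\mathbb{R}^d$ and all $\Pi\in\mathcal{H}_\nu$.
\end{lemma}

\begin{proof}
The claim reads $\int\min\{q(x),q(y)\}Q(x,\dif y)\ge aq(x)$, which is preserved by mixtures. So we consider a single ridge. By the substitution $s\mapsto\lambda s$, for $\lambda>0$,
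\begin{align*}
\pi(\lambda x+w)=\left(\frac d{2\pi}\right)^{d/2}\int_0^\infty\lambda h(\lambda s)\exp\left(-\frac d2\|\lambda(x-s\theta)+w\|^2\right)\dif s.
\end{align*}
The two monotonicity assumptions on $h$ give $\lambda h(\lambda s)\ge e^{-d|\log\lambda|}h(s)$. Let $\bar z$ and $b$ be the conditional means of $Z$ and $\|Z\|^2$ given $S\theta+Z=x$, so that $\|\bar z\|^2\le b$. By Jensen's inequality,
\begin{align}\label{eq:jensen}
\log\frac{\pi(\lambda x+w)}{\pi(x)}\ge-d|\log\lambda|+\frac d2\left\{(1-\lambda^2)b-2\lambda\langle\bar z,w\rangle-\|w\|^2\right\}.
\end{align}

Now let $w$ and $\lambda$ be as in (\ref{eq:boost}), and put $v=x/(1+x^0)$. Then $\|v\|<1$, and $\|v\|>0.4$ if $\|x\|>1$. Consider the event
\begin{align*}
\|w\|^2\le40d\sigma^2,\qquad|\langle v,w\rangle|\le3\sigma,\qquad|\langle\bar z,w\rangle|\le3\sigma\sqrt b,
\end{align*}
with the additional requirement $\langle v,w\rangle\le-0.4\sigma$ when $\|x\|>1$. Its probability is at least $0.158-1/40-0.006>0.1$. On this event $0\le w^0-1\le0.2\sigma$, so $|\lambda-1|\le3.2\sigma$. The right-hand side of (\ref{eq:jensen}) is then at least
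\begin{align}\label{eq:lower}
-C+\frac d2(1-\lambda^2)b-C\sqrt b.
\end{align}
If $\|x\|>1$, then $\lambda\le1-0.2\sigma$, so the middle term is at least $b/1000$. Hence (\ref{eq:lower}) is bounded below by an absolute constant.

If $\|x\|\le1$, compare the conditional law of $S$ with $N_1(1,1/d)$ restricted to $(0,\infty)$. The ratio of the densities is proportional to $h(s)\exp(-ds(1-\langle x,\theta\rangle))$, which is non-increasing. So the conditional mean of $S^2$ is at most $2(1+1/d)\le3$, and $b\le8$. Again (\ref{eq:lower}) is bounded below by an absolute constant.

Finally, $(x^*)^0=x^0w^0+\langle x,w\rangle\ge x^0/2$ on the event. Thus $q(x^*)/q(x)\ge c$ with probability at least $0.1$.
\end{proof}

The last step is the conductance argument for Metropolis kernels, in the form used in \cite{ALPW}.

\begin{proof}[Proof of Theorem \ref{thm:hyp}]
If $q(x)\ge q(y)$, then $\alpha(y,\cdot)\ge\alpha(x,\cdot)$. In that case both $P(x,\dif z)$ and $P(y,\dif z)$ dominate $\alpha(x,z)\min\{Q(x,\dif z),Q(y,\dif z)\}$. By Proposition \ref{prop:hyp} and Lemma \ref{lem:accept}, we obtain for all $x,y$
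\begin{align}\label{eq:coupling}
\|P(x,\cdot)-P(y,\cdot)\|_{\mathrm{TV}}\le1-a+D(x,y)/\sigma.
\end{align}
Let $0<\Pi(A)\le1/2$, and put
\begin{align*}
A_1=\{x\in A;P(x,A^c)<a/4\},\qquad A_2=\{x\in A^c;P(x,A)<a/4\},
\end{align*}
and $A_3=(A_1\cup A_2)^c$. We claim that $\Pi(A_3)\ge c\nu\sigma\Pi(A)$. If $\Pi(A_1)$ or $\Pi(A_2)$ is at most $\Pi(A)/2$, this follows from $\Pi(A_3)\ge\Pi(A)/2$ and $\nu\sigma\le1$. Otherwise, note that by (\ref{eq:coupling}) the $D$-distance between $A_1$ and $A_2$ is at least $r=a\sigma/2$. The function $f=\min\{1,D(\cdot,A_1)/r\}$ equals $0$ on $A_1$ and $1$ on $A_2$, and $|\nabla f|_H\le r^{-1}1_{A_3}$ a.e. Lemma \ref{lem:iso} gives $\Pi(A)/2\le C\Pi(A_3)/(\nu r)$, and the claim follows.

By reversibility,
\begin{align*}
J(A\times A^c)\ge\frac a8\,\Pi(A_3)\ge c\nu\sigma\Pi(A).
\end{align*}
Cheeger's inequality \cite{LS} states that $\Gap(Q,\Pi)\ge\Phi^2/2$, where $\Phi$ is the infimum of $J(A\times A^c)/\Pi(A)$ over $0<\Pi(A)\le1/2$. Hence $\Gap(Q,\Pi)\ge c\nu^2/d^2$.

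The middle inequality of the theorem holds by the definition of $\gamma^*$. If $\nu\le(d-1)/2$, then $\nu/(d-1-\nu)\le4\nu/d$, and the upper bound follows from Corollary \ref{cor:tube}. Otherwise $\nu>d/4$, and it follows from $\gamma^*\le1$. The statement on flat proposals is also contained in Corollary \ref{cor:tube}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AS} S. Aida and D. Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.} 1, 1994.

\bibitem{ALPW} C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34, 2024.

\bibitem{AR} C. Andrieu and G. O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.} 37, 2009.

\bibitem{BM} M. Bre\v{s}ar and A. Mijatovi\'c. Diffeomorphic Markov chain Monte Carlo: fast mixing for heavy-tailed distributions. arXiv:2608.04284.

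\bibitem{BJ} A. Brown and G. L. Jones. Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. arXiv:2212.05955.

\bibitem{CPS} S. Caracciolo, A. Pelissetto and A. D. Sokal. A general limitation on Monte Carlo algorithms of Metropolis type. \emph{Phys. Rev. Lett.} 72, 1994.

\bibitem{GLRY} S. Grazzi, S. Liu, G. O. Roberts and J. Yang. Sub-Cauchy sampling: escaping the dark side of the moon. arXiv:2601.11066.

\bibitem{HJMR} P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan. The communication complexity of correlation. \emph{IEEE Trans. Inform. Theory} 56, 2010.

\bibitem{JT} S. F. Jarner and R. L. Tweedie. Necessary conditions for geometric and polynomial ergodicity of random-walk-type Markov chains. \emph{Bernoulli} 9, 2003.

\bibitem{JG} L. T. Johnson and C. J. Geyer. Variable transformation to obtain geometric ergodicity in the random-walk Metropolis algorithm. \emph{Ann. Statist.} 40, 2012.

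\bibitem{K17} K. Kamatani. Ergodicity of Markov chain Monte Carlo with reversible proposal. \emph{J. Appl. Probab.} 54, 2017. arXiv:1602.02889.

\bibitem{K18} K. Kamatani. Efficient strategy for the Markov chain Monte Carlo in high-dimension with heavy-tailed target probability distribution. arXiv:1412.6231.

\bibitem{KR} M. Kim and V. Rao. Spectral gap inheritance for Metropolis-Hastings with reversible proposals. arXiv:2611.02381.

\bibitem{LS} G. F. Lawler and A. D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. \emph{Trans. Amer. Math. Soc.} 309, 1988.

\bibitem{LST} Y. T. Lee, R. Shen and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480.

\bibitem{MT} K. L. Mengersen and R. L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. \emph{Ann. Statist.} 24, 1996.

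\bibitem{MFY} F. Milinanni, T. Farghly and J. Yang. Rapid mixing of stereographic MCMC for heavy-tailed sampling. arXiv:2610.18513.

\bibitem{Ost} J. Ostmeyer. Exponential speed up in Monte Carlo sampling through radial updates. arXiv:2411.18218.

\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986.

\bibitem{PZ} F. Pozza and G. Zanella. On the fundamental limitations of multi-proposal Markov chain Monte Carlo algorithms. \emph{Biometrika} 112, 2025.

\bibitem{RR} G. O. Roberts and J. S. Rosenthal. Geometric ergodicity and hybrid Markov chains. \emph{Electron. Commun. Probab.} 2, 1997.

\bibitem{RT96} G. O. Roberts and R. L. Tweedie. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. \emph{Biometrika} 83, 1996.

\bibitem{R​T01x} \relax

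\end{thebibliography}

\begin{thebibliography}{99}
\setcounter{enumiv}{23}

\bibitem{RT01} G. O. Roberts and R. L. Tweedie. Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. \emph{J. Appl. Probab.} 38A, 2001.

\bibitem{Said} S. Said. Statistical models and probabilistic methods on Riemannian manifolds. arXiv:2101.10855.

\bibitem{Sibson} R. Sibson. Information radius. \emph{Z. Wahrsch. Verw. Gebiete} 14, 1969.

\bibitem{Tierney} L. Tierney. A note on Metropolis-Hastings kernels for general state spaces. \emph{Ann. Appl. Probab.} 8, 1998.

\bibitem{YLR} J. Yang, K. {\L}atuszy\'nski and G. O. Roberts. Stereographic Markov chain Monte Carlo. \emph{Ann. Statist.} 52, 2024.

\end{thebibliography}

\end{document}
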